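\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}}

\begin{document}

\title{A Short Proof of Universal Minimax Optimal\\ Second-Order Dynamic Regret via Conic Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the universal second-order dynamic regret guarantee of Gokcesu and Kozat. On a convex decision set of diameter $D$, one deterministic algorithm has regret at most $18\sqrt{(D^2+D_*P_*)\sum_t\|g_t\|^2}$ against every comparator sequence with path variation $P_*$ and diameter $D_*$, where $g_t$ are the observed subgradients. The algorithm knows neither the horizon, nor a Lipschitz constant, nor anything about the comparator. The proof applies one elementary property of projections onto cones, in the form of Blackwell's classical argument, twice. On a narrow circular cone, it yields an agent that tracks moving comparators. On the nonnegative orthant, it mixes these agents. Learning rates, exponential weights and resets do not appear, and no regret bound is imported. We also show that the guarantee is minimax optimal jointly in $D$, $D_*$ and $P_*$.
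\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
Online convex optimization models prediction and control tasks in which a learner commits to a decision $x_t$ before seeing a convex loss $f_t(\cdot)$. When the environment drifts, e.g. when a filter must follow a time-varying channel, no fixed decision is a useful benchmark. Performance is then measured by the \emph{dynamic regret} against a comparator sequence $\{x_t^*\}_{t=1}^T$, whose difficulty is described by its path variation $P_*$ \cite{Zinkevich}. A guarantee is \emph{universal} if a single algorithm attains it against all comparator sequences at once.

For a known horizon and Lipschitz constant, the optimal universal rate was obtained in \cite{Ader}, by mixing gradient descent runs through exponential weights with a nonuniform prior. Gokcesu and Kozat \cite{GK} removed both requirements. For a decision set of diameter $D$ and $G_T^2=\sum_{t=1}^T\|g_t\|^2$, their Theorem~5 gives the second-order guarantee $O(\sqrt{D(D+P_*)}\,G_T)$. Their strongest statement \cite[Sections I-B and IV-C]{GK} is
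\begin{equation}\label{eq:goal}
O\left(\sqrt{D^2+D_*P_*}\;G_T\right),
\end{equation}
where $D_*\le D$ is the diameter of the comparator sequence. Their analysis combines adaptive learning rates, scheduled resets and a cascade of two-expert mixtures adapted from \cite{CMS}.

Related guarantees have since been derived with parameter-free mirror descent, at the cost of logarithmic factors \cite{JC}, with a restarted optimistic Hedge mixture \cite[Theorem~12]{ZJCZ}, and by reduction to switching regret \cite{Wang}. For noisy subgradients, \cite{Aggarwal} combines AdaGrad runs, AdaHedge \cite{AdaHedge} with a prior, and a doubling trick.

\subsection{Contributions}
We prove \eqref{eq:goal}, with the explicit constant $18$, for every closed and bounded convex decision set and every comparator sequence (Theorem~\ref{thm:main}). As in \cite{GK}, the algorithm is deterministic, evaluates one subgradient per round and keeps $O(\log t)$ agents at round $t$. The proof rests on two observations.

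First, a cone can replace the learning rate schedule. We store the accumulated feedback in a circular cone of slope $1/\rho$. The stored vector is short by the Pythagorean theorem, so its component across the axis is shorter still, by the factor $\rho$. Only this component interacts with the movement of the comparator. On the unit ball, summation by parts then gives the regret $(\rho+(1+P_*)/\rho)G_T$.

Second, a crude mixture is enough. The bound of the agent with $\rho=2^m$ already contains the term $2^mG_T$, so the mixture may lose that much against it, a slack also used in \cite{GK}. We observe that the same Pythagorean argument meets this allowance for all $m$ at once, because $\sum_m4^{-m}$ converges.

The tools behind these observations are known. Lemma~\ref{lem:cone} is Blackwell's argument \cite{Blackwell}, in the projected form used for regret matching$^+$ \cite{Tammelin} and for the conic Blackwell algorithm CBA$^+$ \cite{CBA}. Our agent is CBA$^+$ with a narrowed cone, and our mixture is a rescaled regret matching$^+$, which descends from \cite{HM}. Lifting a decision set to a cone appears in \cite{Gordon,ABH}; see \cite{GKO} for its history and for sharp static bounds. A tracking bound for regret matching$^+$ is given in \cite{Tammelin}. The geometric grid of agents sharing one subgradient follows \cite{Ader}, and agents that have not yet started are treated as sleeping experts \cite{Sleeping}. The reduction to a ball is from \cite{CO,Cutkosky}, and was applied to dynamic regret in \cite{ZXZZ}. Rescaling the comparator is the idea of \cite[Section IV-C]{GK}. To our knowledge, what is new is the use of the cone's slope to obtain the optimal dependence on path variation, and the resulting proof of \eqref{eq:goal}.

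\subsection{Organization}
Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:cone} presents the cone lemma, the agent and the lower bound. Section~\ref{sec:universal} mixes the agents, proves \eqref{eq:goal} and compares the proof with earlier ones. Section~\ref{sec:conclusion} concludes. The two applications of the cone lemma and the lower bound are proved in the appendix.

\section{Problem Description}\label{sec:problem}
Let $\K\subset\R^N$ be closed and convex, with known Euclidean diameter $0<D<\infty$. At each round $t\ge1$, the learner outputs $x_t\in\K$ and then receives a subgradient $g_t\in\partial f_t(x_t)$ of a convex function $f_t:\K\to\R$. For any $x_1^*,\dots,x_T^*\in\K$, the dynamic regret satisfies
\begin{equation}\label{eq:linear}
R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)\le\sum_{t=1}^Tg_t^\top(x_t-x_t^*).
\end{equation}
We bound it in terms of
\[
G_T=\sqrt{\sum_{t=1}^T\|g_t\|^2},\qquad
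P_*=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|,\qquad
D_*=\max_{t,\tau\le T}\|x_t^*-x_\tau^*\|.
\]

Most of the analysis concerns linear losses on the closed unit ball $\B\subset\R^N$. There, the learner picks a point of $\B$ and then sees an arbitrary loss vector $h_t\in\R^N$, which may depend on its choices so far. We denote the comparators by $v_t\in\B$, and write
\[
H_T=\sqrt{\sum_{t=1}^T\|h_t\|^2},\qquad P=\sum_{t=1}^{T-1}\|v_{t+1}-v_t\|.
\]

We use the standard property of the Euclidean projection onto a nonempty closed convex set $\mathcal S$,
\begin{equation}\label{eq:proj}
\big(a-\Proj_{\mathcal S}(a)\big)^\top\big(b-\Proj_{\mathcal S}(a)\big)\le0\qquad\text{for all }b\in\mathcal S.
\end{equation}
Empty sums are zero, and the ratio $0/0$ is read as the zero vector.

\section{Online Learning with Conic Projections}\label{sec:cone}
Both layers of the algorithm add a vector to their state and project the result onto a cone. In each layer, the decision is chosen so that the added vector is orthogonal to the state.

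\begin{lemma}\label{lem:cone}
Let $\Cone$ be a nonempty closed convex cone in a Euclidean space. Let $Q_0=0$ and $Q_t=\Proj_\Cone(Q_{t-1}+r_t)$, where $Q_{t-1}^\top r_t=0$ for every $t$. Then
\[
\text{(a)}\quad\|Q_t\|^2\le\sum_{\tau=1}^t\|r_\tau\|^2,\qquad\qquad
\text{(b)}\quad r_t^\top\phi\le(Q_t-Q_{t-1})^\top\phi\quad\text{for all }\phi\in\Cone.
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:proj} with $a=Q_{t-1}+r_t$. The choice $b=0$ gives $\|Q_t\|^2\le a^\top Q_t$. Hence $\|Q_t\|^2\le\|a\|^2=\|Q_{t-1}\|^2+\|r_t\|^2$, and (a) follows. The choice $b=Q_t+\phi\in\Cone$ gives (b).
\end{proof}

\subsection{Tracking with a Narrow Cone}
For $\rho\ge1$, consider the circular cone
\[
\Cone_\rho=\{(q,s)\in\R\times\R^N:\ \rho\|s\|\le q\}.
\]
The \emph{agent} with parameter $\rho$ starts from $(q_0,s_0)=0$. At round $t$, it outputs $z_t$, receives $h_t$ and updates its state, with
\begin{equation}\label{eq:agent}
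z_t=\frac{\rho\,s_{t-1}}{q_{t-1}},\qquad
(q_t,s_t)=\Proj_{\Cone_\rho}\left(q_{t-1}+\frac{h_t^\top z_t}{\rho},\ s_{t-1}-h_t\right).
\end{equation}
Since the state lies in $\Cone_\rho$, we have $z_t\in\B$.

\begin{theorem}\label{thm:agent}
For every $T$ and every $v_1,\dots,v_T\in\B$, the agent \eqref{eq:agent} satisfies
\[
\sum_{t=1}^Th_t^\top(z_t-v_t)\le\left(\rho+\frac{1+P}{\rho}\right)H_T.
\]
\end{theorem}

\begin{remark}
For a known $P$, the choice $\rho=\sqrt{1+P}$ gives $2\sqrt{1+P}\,H_T$. On the unit ball, this equals the bound of \cite[Corollary~1]{GK}, whose learning rate requires $H_T$ in advance. It is smaller than the causal bound of \cite[Corollary~2]{GK} by the factor $\sqrt2$.
\end{remark}

\subsection{Minimax Lower Bound}
The next statement is not needed for the upper bound. It shows that \eqref{eq:goal} cannot be improved beyond a constant factor, and the case $d=D$ of its first part implies \cite[Theorem~2]{GK}.

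\begin{theorem}\label{thm:lower}
Let $0<d\le D$, $0\le\bar P\le d(T-1)$ and $G>0$. For every deterministic algorithm on $\K$, there are linear losses with $G_T=G$ and a comparator sequence with $D_*\le d$ and $P_*\le\bar P$ such that
\[
R_T^d\ge\frac{dG}{2}\sqrt{\lfloor\bar P/d\rfloor+1}.
\]
Moreover, the worst-case regret under these constraints is at least $G\sqrt{(D^2+d\bar P)/8}$.
\end{theorem}

\section{Universal Regret for Unknown Path Variations}\label{sec:universal}
We now run one agent for each $m=0,1,2,\dots$. Agent $m$ has the parameter $\rho=2^m$, starts from the zero state at round $4^m$, and is never reset. We call it \emph{active} at the rounds $t\ge4^m$ and denote its output by $z_t^m$. All active agents receive the same $h_t$.

\subsection{Mixture with Orthant Projections}
Agent $m$ has a score $w_t^m$, which is zero for $t<4^m$. At round $t$, the mixture outputs
\begin{equation}\label{eq:mix}
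y_t=\frac{\sum_m2^{-m}w_{t-1}^m\,z_t^m}{\sum_m2^{-m}w_{t-1}^m}\in\B,
\end{equation}
where the sums run over the active agents. After receiving $h_t$, it updates their scores as
\begin{equation}\label{eq:score}
w_t^m=\max\left\{0,\ w_{t-1}^m+2^{-m}h_t^\top(y_t-z_t^m)\right\}.
\end{equation}
This update is a projection onto the nonnegative orthant, so Lemma~\ref{lem:cone} applies again.

\begin{lemma}\label{lem:mix}
For every $T$ and every $m\ge0$,
\[
\sum_{t=4^m}^Th_t^\top(y_t-z_t^m)\le3\cdot2^mH_T.
\]
\end{lemma}

This gives the universal guarantee on the unit ball.

\begin{theorem}\label{thm:ball}
For every $T$ and every $v_1,\dots,v_T\in\B$,
\[
\sum_{t=1}^Th_t^\top(y_t-v_t)\le7\sqrt{1+P}\;H_T.
\]
\end{theorem}
\begin{proof}
Write $\sqrt{1+P}=2^m\theta$ with an integer $m\ge0$ and $1\le\theta<2$. Each round $t<4^m$ contributes at most $2\|h_t\|$, so these rounds contribute at most $2\cdot2^mH_T$ in total, by the Cauchy--Schwarz inequality. On the remaining rounds, if there are any, split $y_t-v_t=(y_t-z_t^m)+(z_t^m-v_t)$ and apply Lemma~\ref{lem:mix} and Theorem~\ref{thm:agent}. The whole sum is at most
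\[
\left(2\cdot2^m+3\cdot2^m+2^m+\frac{1+P}{2^m}\right)H_T=\left(\frac6\theta+\theta\right)\sqrt{1+P}\;H_T.
\]
Finally, $6/\theta+\theta\le7$ because $(\theta-1)(\theta-6)\le0$.
\end{proof}

\subsection{General Decision Sets and Comparator Diameters}
Fix any $c\in\K$. The change of coordinates $x\mapsto(x-c)/(2D)$, with the vectors $g_t$ left unchanged, divides $D$, $D_*$, $P_*$ and the right-hand side of \eqref{eq:linear} by the same number. We may therefore assume that $0\in\K$ and $D=1/2$. In these coordinates, the complete method is Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Universal Learning with Conic Projections ($0\in\K$, $D=1/2$)}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE If $t=4^m$ for an integer $m$, start agent $m$ with zero state and zero score.
\STATE Compute $z_t^m$ for the active agents by \eqref{eq:agent}, and $y_t$ by \eqref{eq:mix}.
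\STATE Output $x_t=\Proj_\K(y_t)$, receive $g_t$, and set $n_t=y_t-x_t$.
\STATE Set $h_t=g_t$ if $g_t^\top n_t\ge0$, and $h_t=g_t-(g_t^\top n_t)\,n_t/\|n_t\|^2$ otherwise.\label{line:h}
\STATE Update the active agents by \eqref{eq:agent} and their scores by \eqref{eq:score}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $T$ and every $x_1^*,\dots,x_T^*\in\K$, Algorithm~\ref{alg:main} satisfies
\[
R_T^d\le\left(14D+10\sqrt{D_*P_*}\right)G_T\le18\sqrt{\left(D^2+D_*P_*\right)\sum_{t=1}^T\|g_t\|^2}.
\]
In particular, $R_T^d\le18\sqrt{D(D+P_*)}\,G_T$.
\end{theorem}
\begin{proof}
Line~\ref{line:h} ensures that $\|h_t\|\le\|g_t\|$, that $h_t^\top n_t\ge0$, and that $h_t-g_t$ is a nonnegative multiple of $n_t$. Also, $n_t^\top(x_t-x_t^*)\ge0$ by \eqref{eq:proj}. Hence $H_T\le G_T$ and
\begin{equation}\label{eq:surrogate}
g_t^\top(x_t-x_t^*)\le h_t^\top(x_t-x_t^*)\le h_t^\top(y_t-x_t^*).
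\end{equation}

If $D_*=0$, the comparator is constant, and Theorem~\ref{thm:ball} gives $R_T^d\le7G_T=14DG_T$. Otherwise, set $\alpha=2D_*\in(0,1]$ and magnify the movement of the comparator by defining
\[
v_t=x_1^*+\frac{x_t^*-x_1^*}{\alpha},\qquad\text{so that}\qquad x_t^*=(1-\alpha)x_1^*+\alpha v_t.
\]
Then $\|v_t\|\le1/2+1/2=1$, and $\{v_t\}$ has the path variation $P_*/\alpha$. We use \eqref{eq:linear} and \eqref{eq:surrogate}, and apply Theorem~\ref{thm:ball} both to the constant sequence $x_1^*$ and to $\{v_t\}$:
\begin{align*}
R_T^d&\le(1-\alpha)\sum_{t=1}^Th_t^\top(y_t-x_1^*)+\alpha\sum_{t=1}^Th_t^\top(y_t-v_t)\\
&\le7\left(1-\alpha+\sqrt{\alpha^2+\alpha P_*}\right)G_T\le7\left(1+\sqrt{2D_*P_*}\right)G_T.
\end{align*}
The claims follow from $7=14D$, $7\sqrt2<10$, $14^2+10^2<18^2$ and $D_*\le D$.
\end{proof}

\subsection{Time and Memory Complexities}
The projection in \eqref{eq:agent} has a standard closed form. By rotational symmetry, a point $(q,s)\notin\Cone_\rho$ with $s\ne0$ projects onto the boundary ray through $(\rho,s/\|s\|)$, which gives
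\[
\Proj_{\Cone_\rho}(q,s)=\frac{\max\{0,\ \rho q+\|s\|\}}{1+\rho^2}\left(\rho,\ \frac{s}{\|s\|}\right).
\]
A point $(q,0)$ with $q<0$ projects to the origin. At round $t$, there are $\lfloor\log_4t\rfloor+1$ active agents, each needing $O(N)$ time and memory. In addition, the round uses one subgradient and one projection onto $\K$, whereas \cite{GK} projects onto $\K$ once per agent.

\subsection{Comparing with the Existing Analyses}
The shortest earlier route to \cite[Theorem~5]{GK} that we know of is to combine adaptive gradient descent with the mixing and doubling steps used in \cite{Aggarwal}. That route and the original one have the same three parts.

\emph{Agents.} Gradient descent needs a telescoping argument in which both the learning rate and the comparator vary, followed by the summation inequality $\sum_t\|g_t\|^2/G_t\le2G_T$. Here, Lemma~\ref{lem:cone} is followed by one summation by parts.

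\emph{Mixture.} The original proof modifies the second-order experts bound of \cite{CMS} and applies it along a cascade. With AdaHedge, one must instead control a log-partition function under a changing learning rate, bound the mixability gaps and solve a recursion for their sum. Either way, a second analysis, unrelated to that of the agents, is needed. Here, Lemma~\ref{lem:cone} is reused with a geometric series.

\emph{Horizon.} The earlier routes reset either the agents or the whole algorithm, and sum the regret over epochs. Here, an agent joins with zero score, and the rounds it missed cost one Cauchy--Schwarz inequality.

The dependence on $D_*$ is argued in \cite[Section IV-C]{GK} for comparators that move within scaled copies of $\K$. Since our agents work on a ball around $\K$, the rescaling applies to every comparator sequence, whatever the shape of $\K$.

\section{Conclusion}\label{sec:conclusion}
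We have proved the universal guarantee $O(\sqrt{D^2+D_*P_*}\,G_T)$ of \cite{GK} with an explicit constant and a matching lower bound. One lemma on conic projections controls both the agents and their mixture, and the second-order dependence on the subgradients comes directly from the Pythagorean theorem. The further variants in \cite{GK}, such as those that trade regret for constant per-round complexity, were not considered here.

\appendix
\subsection*{Proof of Theorem \ref{thm:agent}}
We apply Lemma~\ref{lem:cone} to the cone $\Cone_\rho$ with
\[
Q_t=(q_t,s_t),\qquad r_t=\left(h_t^\top z_t/\rho,\ -h_t\right),\qquad\phi_t=(\rho,v_t)\in\Cone_\rho.
\]
The condition $Q_{t-1}^\top r_t=0$ holds because $q_{t-1}z_t=\rho s_{t-1}$. Set $\kappa=\sqrt{1+\rho^2}$, so that $\|\phi_t\|\le\kappa$ and $\|r_t\|\le\kappa\|h_t\|/\rho$. The cone constraint $\rho\|s_t\|\le q_t$ and part (a) give
\[
\kappa\|s_t\|\le\|Q_t\|\le\kappa H_T/\rho\qquad\text{for }t\le T.
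\]
Since $r_t^\top\phi_t=h_t^\top(z_t-v_t)$, part (b) and summation by parts give
\[
\sum_{t=1}^Th_t^\top(z_t-v_t)\le\sum_{t=1}^T(Q_t-Q_{t-1})^\top\phi_t
=Q_T^\top\phi_T+\sum_{t=1}^{T-1}s_t^\top(v_t-v_{t+1})
\le\frac{\kappa^2+P}{\rho}H_T.
\]
Substituting $\kappa^2=1+\rho^2$ proves the theorem.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}
Being compact and convex, $\K$ contains two points $c\pm(d/2)e$ with $\|e\|=1$. Let $n=\lfloor\bar P/d\rfloor+1\le T$. For $t\le n$, choose a sign $\sigma_t\in\{-1,1\}$ with $\sigma_te^\top(x_t-c)\ge0$, and set
\[
f_t(x)=\frac{\sigma_tG}{\sqrt n}\,e^\top x,\qquad x_t^*=c-\sigma_t\frac d2\,e.
\]
For $t>n$, set $f_t=0$ and $x_t^*=x_n^*$. The learner receives the gradients of these linear functions. Then $G_T=G$, $D_*\le d$ and $P_*\le(n-1)d\le\bar P$. Each of the first $n$ rounds contributes at least $dG/(2\sqrt n)$ to the regret, which proves the first claim.

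This bound is at least $G\sqrt{d\bar P}/2$. The same construction on a segment of length $D$ with $n=1$ has a constant comparator and regret at least $DG/2$. The larger of the two bounds is at least $G\sqrt{(D^2+d\bar P)/8}$.\qed

\subsection*{Proof of Lemma \ref{lem:mix}}
Let $M=\lfloor\log_4T\rfloor$. For $m>M$, the sum is empty, so assume $m\le M$. We apply Lemma~\ref{lem:cone} to the nonnegative orthant of $\R^{M+1}$ with $Q_t=(w_t^0,\dots,w_t^M)$. The $k$th entry of $r_t$ is $2^{-k}h_t^\top(y_t-z_t^k)$ if agent $k$ is active, and zero otherwise. By \eqref{eq:mix} and $\|y_t-z_t^k\|\le2$,
\[
Q_{t-1}^\top r_t=h_t^\top\sum_{k\text{ active}}2^{-k}w_{t-1}^k(y_t-z_t^k)=0,\qquad
\|r_t\|^2\le4\|h_t\|^2\sum_{k\ge0}4^{-k}\le9\|h_t\|^2.
\]
We sum part (b) over $t$, with $\phi$ the $m$th coordinate vector, and then use part (a):
\[
2^{-m}\sum_{t=4^m}^Th_t^\top(y_t-z_t^m)\le w_T^m\le\|Q_T\|\le3H_T.
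\]
Multiplying by $2^m$ proves the lemma.\qed

\end{document}
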